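\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Lip}{Lip}
\makeatletter
\renewcommand*{\@biblabel}[1]{\hfill#1.}
\makeatother

\begin{document}

\title{Weakly convex functions and their Moreau envelopes\\ agree up to a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
The Moreau envelope has long served as a smooth substitute for a nonsmooth function. In 2023, Sousa Junior, Meireles, Lima and Silva studied a proximal algorithm for weakly convex functions whose envelope is convex near a stationary point, and noted that such a function need not be convex. We ask whether a function and its envelope differ only in the choice of coordinates, and we prove that this is so. For every real-valued weakly convex $f$ there is a Lipschitz homeomorphism $T$ of $\mathbb{R}^n$, with locally $1/2$-H\"older inverse, such that $e_\lambda f=f\circ T$. The estimates for $T$ are optimal. We then show that the envelope is convex near a stationary point if and only if $f$ becomes convex after a bi-Lipschitz change of variables that fixes the nearly stationary points. In general no $C^1$ change of variables makes $f$ convex. As an application, almost every linear perturbation of a weakly convex function is a topological Morse function.

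\section{Introduction}

The proximal point algorithm of Martinet \cite{Martinet} and Rockafellar \cite{Rock76} was designed for convex and monotone problems. Pennanen \cite{Pennanen} showed that local monotonicity of a Yosida regularization suffices for its local convergence. Following this idea, Sousa Junior, Meireles, Lima and Silva \cite{Source} analyzed the method for a weakly convex function $f$ whose Moreau envelope $e_\lambda f$ is convex on a ball around a stationary point.

Their example of a nonconvex function with this property is $\max\{2-x^2,x^2\}$ near $x=1$. This function becomes convex in the variable $u=x^2$, which suggests a question. \emph{Can the nonconvexity that their hypothesis allows always be removed by a change of variables? More generally, is a weakly convex function just its Moreau envelope written in other coordinates?}

It is known that $f$ and $e_\lambda f$ share their stationary points and minimizers \cite{Hoheisel,Renaud}, and that active strict saddles of $f$ become strict saddles of $e_\lambda f$ \cite{DavisDrus}. The graphs of $\partial f$ and $\nabla e_\lambda f$ correspond under a shear, a fact with extensions to Hamilton--Jacobi equations \cite{Arnaud}, but this correspondence does not preserve values. The work closest to ours is that of Khanh, Mordukhovich and Phat \cite{KMP}. For prox-regular, prox-bounded functions, they proved that local convexity of the envelope is equivalent to Rockafellar's variational convexity \cite{Rock19}. The latter identifies $f$ with a convex function only at the points having a small subgradient, and in the example above $x=1$ is locally the only such point. Phat and Rockafellar \cite{PhatRock} obtain convexity of a locally Lipschitz function on a whole neighborhood when it is variationally convex for \emph{every} subgradient at the point. As far as we know, neither question above has been considered.

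We answer both affirmatively. Theorem \ref{thm:global} gives a global homeomorphism $T$ with $e_\lambda f=f\circ T$, together with optimal estimates. If $f$ is convex, $T$ is nonexpansive. Theorem \ref{thm:criterion} determines when such a map can be bi-Lipschitz near a stationary point. This fails already for $|x|$, so the envelope is in general not the best convex model of $f$. However, two functions with the same envelope near a stationary point always differ by a bi-Lipschitz change of variables (Theorem \ref{thm:germ}). This leads to Theorem \ref{thm:convex}, which characterizes the hypothesis of \cite{Source}, and thus variational convexity in our setting, as a local form of the hidden convexity studied in \cite{Fatkhullin}. Its constants do not depend on the dimension.

We also obtain a generic Morse lemma for weakly convex functions (Theorem \ref{thm:morse}). Topological normal forms are known for continuous selections of smooth functions \cite{Jongen}, Morse theory for $C^{1,1}$ functions and sets of positive reach was developed by Fu \cite{Fu}, and the generic stationary points of semialgebraic functions are described in \cite{DIL}. Our normal form requires no smooth or semialgebraic structure.

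The construction of $T$ uses Moser's path method \cite{Moser}. It is formally a zero-temperature version of the heat-flow contraction of Kim and Milman \cite{KimMilman}. The vector field is singular at time zero, and uniqueness there comes from an argument of Nagumo type \cite{Nagumo}. The map in Theorem \ref{thm:germ} is built differently, by sliding points along the rays of a Pasch--Hausdorff envelope \cite[Chapter 9]{RW}.

Section \ref{sec2} fixes the notation and collects the facts we need about envelopes. Section \ref{sec3} contains the two existence lemmas on which the paper rests. The theorems and examples are in Section \ref{sec4}, and Section \ref{sec5} says what remains open.

\section{Preliminaries}\label{sec2}

Our terminology follows \cite{RW}. All functions are real-valued. This restriction is necessary for Theorem \ref{thm:global}, since the envelope is real-valued.

\subsection{Basic notation}

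We write $B(\bar x,\delta)$ and $B[\bar x,\delta]$ for the open and closed Euclidean balls. For $t>0$, the \textit{Moreau envelope} and the \textit{proximal operator} of $f:\mathbb{R}^n\to\mathbb{R}$ are
$$
e_tf(x):=\inf_y\Big\{f(y)+\frac{\|y-x\|^2}{2t}\Big\},\qquad
P_tf(x):=\operatorname*{argmin}_y\Big\{f(y)+\frac{\|y-x\|^2}{2t}\Big\}.
$$
A \textit{change of variables at $\bar x$} is a homeomorphism $\Psi$ between open neighborhoods of $\bar x$ with $\Psi(\bar x)=\bar x$. An identity $f=g\circ\Psi$ is understood on the domain of $\Psi$. The map is \textit{bi-Lipschitz} if its \textit{distortion} $\Lip\Psi\cdot\Lip\Psi^{-1}$ is finite.

The \textit{slope} of $f$ at $x$ is
$$
|\partial f|(x):=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|}.
$$
If $f=g\circ\Psi$ and both $\Psi$ and $\Psi^{-1}$ are $L$-Lipschitz, the definition gives
\begin{equation}\label{slope}
L^{-1}|\partial g|(\Psi(x))\le|\partial f|(x)\le L\,|\partial g|(\Psi(x)).
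\end{equation}

\subsection{Weak convexity}

\begin{definition}
Let $\rho\ge0$. A function $f:\mathbb{R}^n\to\mathbb{R}$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.
\end{definition}

Such a function is locally Lipschitz. Its subdifferential is $\partial f(x)=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$, its directional derivative is $f'(x;d)=\max_{v\in\partial f(x)}\langle v,d\rangle$, and $|\partial f|(x)=\operatorname{dist}(0,\partial f(x))$. A point is \textit{stationary} if its slope is zero. For $v\in\partial f(x)$ and $w\in\partial f(y)$ we have
\begin{equation}\label{hypo}
f(y)\ge f(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2,\qquad
\langle v-w,x-y\rangle\ge-\rho\|x-y\|^2.
\end{equation}
Throughout the paper, $f$ is $\rho$-weakly convex and $\lambda\in\,]0,1/\rho[$ is fixed, with $1/0=+\infty$. The next proposition is standard.

\begin{proposition}\label{prop}
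For $0<t\le\lambda$, the operator $P_tf=(I+t\partial f)^{-1}$ is single-valued, monotone and $(1-t\rho)^{-1}$-Lipschitz. The envelope $e_tf$ is $C^1$, it has the same stationary points as $f$, and
$$A_t(x):=\nabla e_tf(x)=t^{-1}(x-P_tf(x))\in\partial f(P_tf(x)).$$
For all $x,y\in\mathbb{R}^n$ and $v\in\partial f(x)$,
\begin{gather}
-\frac{\rho}{1-t\rho}\|x-y\|^2\le\langle A_t(x)-A_t(y),x-y\rangle\le\frac1t\|x-y\|^2,\label{twosided}\\
\langle v,A_t(x)\rangle\ge(1-t\rho)\|A_t(x)\|^2,\label{angle}\\
0\le f(x)-e_tf(x)\le\frac{t}{2(1-t\rho)}|\partial f|(x)^2.\label{gap}
\end{gather}
Finally, $(t,x)\mapsto e_tf(x)$ is $C^1$ on $]0,\lambda]\times\mathbb{R}^n$, and $\partial_te_tf=-\frac12\|A_t\|^2$.
\end{proposition}

\begin{proof}
For the statements before \eqref{twosided}, see \cite{Hoheisel}. They give $0\le\langle P_tf(x)-P_tf(y),x-y\rangle\le\|x-y\|^2/(1-t\rho)$, which is \eqref{twosided}. The second inequality of \eqref{hypo} with $y=P_tf(x)$ and $w=A_t(x)$ is \eqref{angle}. Inserting the first one in the definition of $e_tf$ gives \eqref{gap}.

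Since $P_sf(x)=P_tf(x+(t-s)A_s(x))$, we have $\|P_tf(x)-P_sf(x)\|\le|t-s|\,\|A_s(x)\|/(1-t\rho)$. Hence $A_t(x)$ is jointly continuous. Testing each envelope with the minimizer of the other yields
$$
\Big(\frac1{2t}-\frac1{2s}\Big)\|x-P_tf(x)\|^2\le e_tf(x)-e_sf(x)\le\Big(\frac1{2t}-\frac1{2s}\Big)\|x-P_sf(x)\|^2,
$$
and the formula for $\partial_te_tf$ follows.
\end{proof}

By \eqref{angle}, $\|A_t\|\le|\partial f|/(1-\lambda\rho)$. Thus $A_t$ is bounded on bounded sets, uniformly in $t\in\,]0,\lambda]$. By \eqref{gap}, $e_tf\to f$ locally uniformly as $t\to0$.

\section{The existence results}\label{sec3}

This section constructs the maps that we shall use. To see that they have open range we rely on a classical theorem of Brouwer; see \cite[Theorem 2B.3]{Hatcher}.

\begin{theorem}[Invariance of domain]\label{brouwer}
A continuous injective map from an open subset of $\mathbb{R}^n$ into $\mathbb{R}^n$ is a homeomorphism onto an open set.
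\end{theorem}

The equation $\partial_te_tf=-\frac12\|A_t\|^2$ shows that a point moving with velocity $\frac12A_t$ keeps its envelope value. The first lemma follows this motion down to $t=0$.

\begin{lemma}\label{lem:flow}
Through each point of $]0,\lambda]\times\mathbb{R}^n$ passes exactly one solution of
\begin{equation}\label{ode}
X'(t)=\tfrac12A_t(X(t)),\qquad 0<t\le\lambda .
\end{equation}
Every solution extends to a Lipschitz curve on $[0,\lambda]$, and the following statements hold.
\begin{description}
\item[\rm(i)] $e_tf(X(t))=f(X(0))$ for $0<t\le\lambda$.
\item[\rm(ii)] If $X,Y$ are solutions and $d:=\|X-Y\|$, then $d(t)/\sqrt{1-t\rho}$ is nondecreasing on $[0,\lambda]$, and $d(t)/\sqrt t$ is nonincreasing on $]0,\lambda]$.
\item[\rm(iii)] For each $a\in\mathbb{R}^n$ there is exactly one solution with $X(0)=a$.
\end{description}
\end{lemma}

\begin{proof}
The field is continuous. It is globally Lipschitz in $x$, uniformly for $t$ in compact subsets of $]0,\lambda]$. This gives the first assertion. By \eqref{twosided} and the boundedness of $A_t(0)$, there is $C$ with
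$$
\frac{d}{dt}\|X\|^2=\langle A_t(X),X\rangle\ge\langle A_t(0),X\rangle-\frac{\rho}{1-\lambda\rho}\|X\|^2\ge-C(1+\|X\|^2).
$$
So $e^{Ct}(1+\|X\|^2)$ is nondecreasing and $X$ is bounded on $]0,\lambda]$. Then $X'$ is bounded, and $X$ extends as claimed.

The derivative of $e_tf(X(t))$ is $-\frac12\|A_t(X)\|^2+\langle A_t(X),\frac12A_t(X)\rangle=0$. Letting $t\to0$ proves (i). From \eqref{twosided} we get
$$-\frac{\rho}{1-t\rho}\,d^2\le(d^2)'\le\frac1t\,d^2,$$
which is (ii).

If two solutions have speed at most $G/2$ on $]0,s]$, then (ii) gives
\begin{equation}\label{nagumo}
d(\lambda)\le\sqrt{\lambda/s}\;d(s)\le\sqrt{\lambda/s}\;\big(d(0)+Gs\big).
\end{equation}
When $d(0)=0$, letting $s\to0$ gives $d(\lambda)=0$. This is the uniqueness in (iii).

For existence, let $G\ge1/\lambda$ bound $\|A_t\|$ on $B[a,1]$ for all $t$, and put $t_0:=1/G$. For $0<s\le t_0$, let $X_s$ be the solution with $X_s(s)=a$. It cannot leave $B[a,1]$ during $[0,t_0]$, so $\|X_s(0)-a\|\le Gs/2$. Choose $s_j\to0$ such that $X_{s_j}(t_0)$ converges to some $b$, and let $X$ be the solution with $X(t_0)=b$. By (ii), $X(0)=\lim_jX_{s_j}(0)=a$.
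\end{proof}

The second lemma compares $f$ with a function that depends only on the values of $e_\lambda f$ on a ball.

\begin{lemma}\label{lem:rays}
Let $\bar x$ be stationary for $f$, let $\delta>0$, and define
$$
g(x):=\max_{z\in B[\bar x,\delta]}\Big\{e_\lambda f(z)-\frac{\|x-z\|^2}{2\lambda}\Big\},\qquad
S:=P_\lambda f(B[\bar x,\delta]),\qquad D:=B[\bar x,\delta/2].
$$
Take $\kappa\ge1$ such that $f$ is $(\kappa\delta/\lambda)$-Lipschitz on $D$. Then there is a map $\Phi:D\to D$ such that
\begin{description}
\item[\rm(i)] $f\circ\Phi=g$ on $D$, and $\Phi$ fixes every point of $S\cap D$;
\item[\rm(ii)] $(10\kappa)^{-1}\|y-y'\|\le\|\Phi(y)-\Phi(y')\|\le6\kappa\|y-y'\|$ for all $y,y'\in D$.
\end{description}
\end{lemma}

\begin{proof}
Assume $\bar x=0$, and put $\varepsilon:=\delta/\lambda$, $q:=\frac1{2\lambda}\|\cdot\|^2$ and $h:=f+q$. The function $h$ is strongly convex and $0\in\partial h(0)$. Its conjugate satisfies $e_\lambda f(\lambda w)=\frac\lambda2\|w\|^2-h^*(w)$. Hence, by Fenchel duality,
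\begin{equation}\label{pasch}
g(y)+q(y)=\max_{\|w\|\le\varepsilon}\{\langle w,y\rangle-h^*(w)\}=\min_p\{h(p)+\varepsilon\|y-p\|\}.
\end{equation}
In particular $g\le f$, and $g+q$ is $\varepsilon$-Lipschitz. Since $q$ is $(\varepsilon/2)$-Lipschitz on $D$, the function $g$ is $(3\varepsilon/2)$-Lipschitz there.

We begin with (i). Given $y\in D$, let $p$ be the unique minimizer in \eqref{pasch} and let $\tau:=\|y-p\|$. The optimality condition provides a vector $\nu$ with
$$
y=p+\tau\nu,\qquad\varepsilon\nu\in\partial h(p),\qquad\|\nu\|\le1,\qquad\|\nu\|=1\ \text{ if }\tau>0.
$$
Monotonicity of $\partial h$ gives $\langle p,\nu\rangle\ge0$. So the norm is nondecreasing along the segment from $p$ to $y$, and this segment lies in $D$.

The point $p$ satisfies the same optimality condition for every point of the segment. Thus $g+q$ increases along it at rate exactly $\varepsilon$. The convex function $h$ increases along it at rate at least $\varepsilon$, because $\varepsilon\nu\in\partial h(p)$. Subtracting $q$, we find that
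\begin{equation}\label{rate}
f\text{ and }g\text{ both increase at rate at least }\varepsilon/2\text{ along }[p,y].
\end{equation}
Since $f(p)=g(p)\le g(y)\le f(y)$, there is a unique $t\in[0,\tau]$ such that $x:=p+t\nu$ satisfies $f(x)=g(y)$. Define $\Phi(y):=x$. If $y=P_\lambda f(z)$ with $\|z\|\le\delta$, then $z/\lambda\in\partial h(y)$, so $p=y$ and $\Phi(y)=y$. This proves (i). We also have $\varepsilon\tau/2\le g(y)-g(p)=f(x)-f(p)\le\kappa\varepsilon t$. Therefore the displacement $s:=\tau-t$ satisfies
\begin{equation}\label{disp}
0\le s\le(2\kappa-1)t .
\end{equation}

For (ii), take a second point $y'\in D$ and mark its data with primes. We may assume $s\le s'$. The points $a:=x'+s\nu'$ and $b:=y'-s\nu'$ lie in $[x',y']$, and $\|y'-a\|=\|b-x'\|=s'-s$. We claim that
\begin{equation}\label{parallel}
\|y-a\|\le2\kappa\|x-x'\|,\qquad\|x-b\|\le\|y-y'\|.
\end{equation}
This is clear if $s=0$. If $s>0$, then $\nu$ and $\nu'$ are unit vectors, and $\langle p-p',\nu-\nu'\rangle\ge0$ by monotonicity. Hence
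\begin{equation}\label{spread}
\langle(p+r\nu)-(p'+r'\nu'),\nu-\nu'\rangle\ge\frac{r+r'}2\|\nu-\nu'\|^2\qquad(r,r'\ge0).
\end{equation}
By \eqref{disp}, $s\le(s+s')/2\le(2\kappa-1)(t+t')/2$. So \eqref{spread} with $(r,r')=(t,t')$ gives $s\|\nu-\nu'\|\le(2\kappa-1)\|x-x'\|$. As $y-a=x-x'+s(\nu-\nu')$, the first inequality of \eqref{parallel} follows. Next, $s\le(\tau+\tau')/2$, so \eqref{spread} with $(r,r')=(\tau,\tau')$ gives
$$\|x-b\|^2=\|y-y'-s(\nu-\nu')\|^2\le\|y-y'\|^2-s^2\|\nu-\nu'\|^2.$$
The claim is proved.

We now use \eqref{rate} on $[p',y']$, the identities $f(x)=g(y)$ and $f(x')=g(y')$, and \eqref{parallel}:
\begin{align*}
\tfrac\varepsilon2(s'-s)&\le g(y')-g(a)=f(x')-f(x)+g(y)-g(a)\le4\kappa\varepsilon\|x-x'\|,\\
\tfrac\varepsilon2(s'-s)&\le f(b)-f(x')=f(b)-f(x)+g(y)-g(y')\le(\kappa+\tfrac32)\varepsilon\|y-y'\|.
\end{align*}
Consequently,
\begin{align*}
\|y-y'\|&\le\|y-a\|+(s'-s)\le10\kappa\|x-x'\|,\\
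\|x-x'\|&\le\|x-b\|+(s'-s)\le(2\kappa+4)\|y-y'\|\le6\kappa\|y-y'\|.\qedhere
\end{align*}
\end{proof}

\section{The changes of variables and convexity analysis}\label{sec4}

We start with the global result, which needs no hypothesis beyond weak convexity.

\begin{theorem}\label{thm:global}
There is a homeomorphism $T:\mathbb{R}^n\to\mathbb{R}^n$ such that
$$e_\lambda f=f\circ T\qquad\text{and}\qquad\Lip T\le(1-\lambda\rho)^{-1/2}.$$
Its fixed points are exactly the stationary points of $f$, and $T^{-1}$ is locally $1/2$-H\"older. If $f$ is $G$-Lipschitz on $\mathbb{R}^n$, with $G>0$, then
\begin{equation}\label{huber}
\|T(x)-T(y)\|\ge
\begin{cases}
\|x-y\|^2/(4\lambda G)&\text{if }\|x-y\|\le2\lambda G,\\
\|x-y\|-\lambda G&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Define $T(X(\lambda)):=X(0)$ for each solution $X$ of \eqref{ode}. Parts (i), (ii) and (iii) of Lemma \ref{lem:flow} give, respectively, the identity, the Lipschitz bound and the bijectivity of $T$.

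Let $a,b\in B[0,R]$ with $0<\|a-b\|\le1$, and let $G_R\ge1/\lambda$ bound $\|A_t\|$ on $B[0,R+1]$. The solutions starting at $a$ and $b$ stay in that ball until time $1/G_R$. So \eqref{nagumo} with $s=\|a-b\|/G_R$ gives
$$\|T^{-1}(a)-T^{-1}(b)\|\le2\sqrt{\lambda G_R\|a-b\|}.$$
In particular, $T$ is a homeomorphism.

A stationary point is a constant solution of \eqref{ode}, so it is fixed. Conversely, $T(x)=x$ implies $e_\lambda f(x)=f(x)$, hence $P_\lambda f(x)=x$ and $0\in\partial f(x)$.

If $f$ is $G$-Lipschitz, then $\|A_t\|\le G$, since the values of $A_t$ are subgradients of $f$. Then \eqref{nagumo} gives $\|T(x)-T(y)\|\ge\sqrt{s/\lambda}\,\|x-y\|-Gs$ for all $s\in\,]0,\lambda]$. Maximizing over $s$ yields \eqref{huber}.
\end{proof}

\begin{example}
No other choice of $T$ improves these estimates. For $f=-\frac\rho2\|\cdot\|^2$ with $\rho>0$, we have $e_\lambda f=f/(1-\lambda\rho)$. So $f\circ T=e_\lambda f$ forces $\|T(x)\|=(1-\lambda\rho)^{-1/2}\|x\|$. For $f=G|\cdot|$ on $\mathbb{R}$, the only possible homeomorphisms are $T(x)=\pm\operatorname{sign}(x)\,e_\lambda f(x)/G$. They give equality in \eqref{huber} whenever $y=-x$.
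\end{example}

The next result identifies the only obstruction to a Lipschitz inverse near a stationary point.

\begin{theorem}\label{thm:criterion}
For a stationary point $\bar x$ of $f$, the following are equivalent.
\begin{description}
\item[\rm(a)] $f=e_\lambda f\circ\Psi$ for a bi-Lipschitz change of variables $\Psi$ at $\bar x$.
\item[\rm(b)] $f=u\circ\Psi$ for a bi-Lipschitz change of variables $\Psi$ at $\bar x$ and some $u$ with Lipschitz gradient.
\item[\rm(c)] There is $C>0$ such that $|\partial f|(x)\le C\big(|\partial f|(y)+\|x-y\|\big)$ for all $x,y$ near $\bar x$.
\end{description}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Under (b), \eqref{slope} shows that $|\partial f|$ lies between two positive multiples of the Lipschitz function $\|\nabla u\circ\Psi\|$. This gives (c).

Assume (c). Choose $0<\mu\le\min\{\lambda,1\}$ with $\mu\rho\le1/2$ and $32C^2\mu\rho\le\log2$. Put $F:=e_\mu f$, $A:=A_\mu$ and $\tau_0:=8C^2\mu$. By Lemma \ref{lem:flow}, the map $X(\mu)\mapsto X(\lambda)$ is a bi-Lipschitz bijection of $\mathbb{R}^n$ that fixes $\bar x$, and $F(X(\mu))=e_\lambda f(X(\lambda))$. So it suffices to prove (a) with $F$ in place of $e_\lambda f$. Taking $y=P_\mu f(x)$ in (c) and then using \eqref{gap}, we get, near $\bar x$,
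\begin{equation}\label{small}
|\partial f|\le2C\|A\|,\qquad0\le f-F\le\tfrac12\tau_0\|A\|^2.
\end{equation}

Let $\phi_\sigma$ be the flow of the Lipschitz field $A$. By \eqref{twosided}, $\|\phi_\sigma(x)-\phi_\sigma(y)\|\ge e^{-2\rho\sigma}\|x-y\|$ for $\sigma\ge0$. Taking $y=\phi_r(x)$, dividing by $r$ and letting $r\downarrow0$, we obtain $\|A(\phi_\sigma(x))\|^2\ge\frac12\|A(x)\|^2$ for $0\le\sigma\le\tau_0$. Hence $F(\phi_{\tau_0}(x))\ge F(x)+\frac12\tau_0\|A(x)\|^2$. By \eqref{small}, for $x$ near $\bar x$ we can choose $\tau(x)\in[0,\tau_0]$ such that
$$\Psi(x):=\phi_{\tau(x)}(x)\quad\text{satisfies}\quad F(\Psi(x))=f(x).$$
Note that $\Psi(\bar x)=\bar x$. By Theorem \ref{brouwer}, it remains to show that $\Psi$ changes distances by a bounded factor.

Below, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants independent of the points. For $|\sigma|\le\tau_0$ the maps $\phi_\sigma$ are uniformly bi-Lipschitz, so $\|A\circ\phi_\sigma\|\asymp\|A\|$ by the argument just used. Take $x,x'$ near $\bar x$, with times $\tau,\tau'$ and images $y,y'$, and assume $a:=\|A(x')\|\ge\|A(x)\|$. There is a constant $C_1$ with $\|y-x\|+\|y'-x'\|\le C_1a$. If $\|x-x'\|\ge2C_1a$, this already gives $\|y-y'\|\asymp\|x-x'\|$.

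Otherwise $a>0$, and the points $\phi_\sigma(x)$, $\phi_\sigma(x')$ with $|\sigma|\le\tau_0$ lie in a ball around $x'$ of radius $\lesssim a\lesssim\|x'-\bar x\|$. On this ball $\|A\|\lesssim a$. Since $\|\nabla f\|=|\partial f|$ almost everywhere, \eqref{small} shows that $F$ and $f$ have Lipschitz constants $\lesssim a$ there. By \eqref{angle}, both functions increase at rate $\gtrsim a^2$ along $\sigma\mapsto\phi_\sigma(x')$. Therefore
\begin{align*}
a^2|\tau-\tau'|&\lesssim|F(\phi_\tau(x'))-F(y')|\le|F(\phi_\tau(x'))-F(\phi_\tau(x))|+|f(x)-f(x')|\lesssim a\|x-x'\|,\\
a^2|\tau-\tau'|&\lesssim|f(\phi_{-\tau}(y'))-f(x')|\le|f(\phi_{-\tau}(y'))-f(\phi_{-\tau}(y))|+|F(y)-F(y')|\lesssim a\|y-y'\|.
\end{align*}
Thus $\|\phi_\tau(x')-y'\|\lesssim a|\tau-\tau'|\lesssim\min\{\|x-x'\|,\|y-y'\|\}$. Since $\|y-\phi_\tau(x')\|\asymp\|x-x'\|$, the triangle inequality gives $\|y-y'\|\asymp\|x-x'\|$.
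\end{proof}

The envelope near a stationary point does not determine $f$ near that point. For instance, all the functions $G|x|$ with $G>0$ have the envelope $x^2/(2\lambda)$ near $0$. The following notion describes exactly what is lost.

\begin{definition}
A change of variables $\Psi$ at $\bar x$ is \emph{anchored for $f$} if there is $\eta>0$ such that $\Psi(x)=x$ whenever $\|x-\bar x\|+|\partial f|(x)<\eta$.
\end{definition}

\begin{theorem}\label{thm:germ}
Let $f_0,f_1$ be $\rho$-weakly convex and let $\bar x$ be stationary for $f_0$. Then $e_\lambda f_0=e_\lambda f_1$ near $\bar x$ if and only if $f_0=f_1\circ\Psi$ for a bi-Lipschitz change of variables $\Psi$ at $\bar x$ that is anchored for $f_0$.

Suppose that the envelopes agree on $B[\bar x,\delta]$ and that $f_i$ is $(\kappa_i\delta/\lambda)$-Lipschitz on $B[\bar x,\delta/2]$, with $\kappa_i\ge1$. Then $\Psi$ can be chosen with domain containing $B(\bar x,\delta/(20\kappa_0))$ and with $\Lip\Psi,\ \Lip\Psi^{-1}\le60\kappa_0\kappa_1$.
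\end{theorem}

\begin{proof}
If the envelopes agree on $B[\bar x,\delta]$, so do their gradients and the proximal operators. Thus $\bar x$ is stationary for $f_1$, and the objects $g$ and $S$ of Lemma \ref{lem:rays} are the same for $f_0$ and $f_1$. Let $\Phi_0,\Phi_1$ be the maps given by that lemma. By Theorem \ref{brouwer}, the sets $U_i:=\Phi_i(B(\bar x,\delta/2))$ are open neighborhoods of $\bar x$. The map $\Psi:=\Phi_1\circ\Phi_0^{-1}:U_0\to U_1$ has the stated Lipschitz constants, and $f_1\circ\Psi=g\circ\Phi_0^{-1}=f_0$.

The boundary of $U_0$ lies in the image under $\Phi_0$ of the sphere of radius $\delta/2$. Its distance from $\bar x$ is therefore at least $\delta/(20\kappa_0)$. If $v\in\partial f_0(x)$ and $\|x-\bar x\|+\lambda\|v\|<\delta/2$, then $x=P_\lambda f_0(x+\lambda v)\in S$, so both $\Phi_i$ fix $x$. Hence $\Psi$ is anchored.

Conversely, let $\Psi$ be as in the statement. By \eqref{slope}, $\bar x$ is stationary for $f_1$. Put $p_i:=P_\lambda f_i(z)$. As $z\to\bar x$, we have $p_i\to\bar x$ and $|\partial f_i|(p_i)\le\|z-p_i\|/\lambda\to0$. By \eqref{slope}, also $|\partial f_0|(\Psi^{-1}(p_1))\to0$. So for $z$ near $\bar x$ the map $\Psi$ fixes $p_0$ and $\Psi^{-1}(p_1)$, and the latter point is then $p_1$. Thus $f_0=f_1$ at both $p_0$ and $p_1$. Testing each envelope with the minimizer of the other gives $e_\lambda f_0(z)=e_\lambda f_1(z)$.
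\end{proof}

We can now treat the hypothesis of \cite{Source}. Let $\bar x$ be a stationary point of $f$.
\begin{description}
\item[\sc Assumption 1:] There is $\delta>0$ such that $e_\lambda f$ is convex on $B[\bar x,\delta]$.
\end{description}

\begin{theorem}\label{thm:convex}
Assumption 1 holds if and only if $f=\varphi\circ\Psi$, where $\varphi:\mathbb{R}^n\to\mathbb{R}$ is convex and $\Psi$ is a bi-Lipschitz change of variables at $\bar x$ that is anchored for $f$.

Under Assumption 1, let $G$ be a Lipschitz constant of $f$ on $B[\bar x,\delta/4]$ and put $\kappa:=\max\{1,2\lambda G/\delta\}$. Then $\Psi$ can be chosen with domain containing $B(\bar x,\delta/(40\kappa))$ and with $\Lip\Psi,\ \Lip\Psi^{-1}\le60\kappa$.
\end{theorem}

\begin{proof}
If $f=\varphi\circ\Psi$ as stated, Theorem \ref{thm:germ} shows that $e_\lambda f$ agrees near $\bar x$ with the convex function $e_\lambda\varphi$.

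Now let Assumption 1 hold, with $\bar x=0$. We first find a convex function with the same envelope on $B[0,\delta/2]$. Apart from the radius, this step is contained in \cite{KMP}. Wherever the Lipschitz map $\lambda A_\lambda$ is differentiable in $B(0,\delta)$, its derivative is symmetric, and it lies between $0$ and $I$ by Assumption 1 and \eqref{twosided}. Hence $\lambda A_\lambda$ and $P_\lambda f=I-\lambda A_\lambda$ are nonexpansive on $B[0,\delta]$. Both vanish at $0$.

For $z\in B[0,\delta/2]$, put $p_z:=P_\lambda f(z)$ and $v_z:=A_\lambda(z)$, so that $\|p_z\|\le\delta/2$ and $\lambda\|v_z\|\le\delta/2$. Define
$$\ell_z(x):=f(p_z)+\langle v_z,x-p_z\rangle,\qquad\varphi:=\max_{z\in B[0,\delta/2]}\ell_z .$$
The function $\varphi$ is convex and $\delta/(2\lambda)$-Lipschitz. For $x\in B[0,\delta/2]$, the point $x+\lambda v_z$ lies in $B[0,\delta]$, so
$$
f(x)+\tfrac\lambda2\|v_z\|^2\ge e_\lambda f(x+\lambda v_z)\ge e_\lambda f(z)+\langle v_z,x+\lambda v_z-z\rangle=\ell_z(x)+\tfrac\lambda2\|v_z\|^2 .
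$$
Thus $\varphi\le f$ on $B[0,\delta/2]$. It follows that $\varphi(p_z)=f(p_z)=\ell_z(p_z)$ and $v_z\in\partial\varphi(p_z)$. Hence $P_\lambda\varphi(z)=p_z$ and $e_\lambda\varphi(z)=e_\lambda f(z)$. Theorem \ref{thm:germ}, applied to $f$ and $\varphi$ with radius $\delta/2$, $\kappa_0=\kappa$ and $\kappa_1=1$, finishes the proof.
\end{proof}

\begin{remark}
Anchoring cannot be dropped from the equivalence. The $2$-weakly convex function $|x_2-x_1^2|$ is convex in the smooth coordinates $(x_1,x_2-x_1^2)$. Its envelope is not convex near the origin, since its minimizers form a parabola.
\end{remark}

The next example shows that $\Psi$ cannot be taken to be a $C^1$ diffeomorphism, even when $f$ is a maximum of four quadratics and its envelope is locally a positive definite quadratic form. It also shows that the distortion must grow with $\kappa$.

\begin{example}\label{ex:noC1}
For $K>1$, define on $\mathbb{R}^2$ the $2$-weakly convex function
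$$f(x):=\max\big\{|x_2|+x_1^2/K,\ K|x_2|-x_1^2\big\},$$
and take $\bar x=0$ and $\lambda=\delta=1/4$. The convex function $|x_2|+x_1^2/K$ lies below $f$ and equals $f$ on the axis $x_2=0$. Its proximal point at $z$ lies on this axis when $|z_2|\le\lambda$. So the two envelopes agree at such points:
$$e_\lambda f(z)=\frac{z_1^2}{K+2\lambda}+\frac{z_2^2}{2\lambda}\qquad(|z_2|\le\lambda).$$
Thus Assumption 1 holds, and we may take $G=K+1$ and $\kappa=2(K+1)$. We claim that if $f=\varphi\circ\Psi$ with $\varphi$ convex near $0$ and $\Psi$ any bi-Lipschitz change of variables at $0$, anchored or not, then
\begin{equation}\label{lower}
\Lip\Psi\cdot\Lip\Psi^{-1}\ge\frac{K+1}2=\frac\kappa4 .
\end{equation}

Put $L:=\Lip\Psi$ and $L':=\Lip\Psi^{-1}$, and let $c>0$ be small. All the sets below shrink to the origin as $c\to0$. We have
$$\{f\le c\}=\{x:|x_2|\le w(x_1)\},\qquad w(t):=\min\{c-t^2/K,\ (c+t^2)/K\}.$$
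Here $w(0)=c/K$, while $w(\pm t_c)=c(K+1)/(2K)$ for $t_c:=\sqrt{c(K-1)/2}$. Within distance $c$ of $\pm t_c$, the function $w$ varies by $O(c^{3/2})$. So $f\le c$ on the discs with centers $a_\pm:=(\pm t_c,0)$ and some radius $r_c=c(K+1)/(2K)-O(c^{3/2})$.

It follows that $\varphi\le c$ on the discs of radius $r_c/L'$ around $\Psi(a_\pm)$. By convexity, the same holds around every point of the segment joining these centers. The preimage of this segment is a curve from $a_-$ to $a_+$, so it contains a point $b$ with $b_1=0$. Then $f\le c$ on $B(b,r_c/(LL'))$. The vertical diameter of this disc gives $r_c/(LL')\le w(0)=c/K$. Letting $c\to0$ proves \eqref{lower}.

If $\Psi$ were a $C^1$ diffeomorphism with derivative $M$ at $0$, we could replace $\Psi$ by $M^{-1}\Psi$ and $\varphi$ by $\varphi\circ M$. On small balls the distortion would then be arbitrarily close to $1$, contradicting \eqref{lower}.
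\end{example}

Our last result combines Theorem \ref{thm:global} with the path-method proof of the Morse lemma \cite{Palais}.

\begin{theorem}\label{thm:morse}
For almost every $v\in\mathbb{R}^n$, the function $f_v:=f-\langle v,\cdot\rangle$ has the following property. For each of its stationary points $\bar x$ there are $k\in\{0,\dots,n\}$ and a homeomorphism $\Theta$ from a neighborhood of $0$ onto a neighborhood of $\bar x$, with $\Theta(0)=\bar x$, such that
$$f_v(\Theta(y))=f_v(\bar x)-y_1^2-\dots-y_k^2+y_{k+1}^2+\dots+y_n^2 .$$
The map $\Theta$ is Lipschitz and its inverse is $1/2$-H\"older.
\end{theorem}

\begin{proof}
Let $N$ be the set of points where $A_\lambda$ has no derivative or has a singular one. By Rademacher's theorem and the area formula for Lipschitz maps \cite[Chapter 3]{EG}, the set $A_\lambda(N)$ has measure zero. Fix $v\notin A_\lambda(N)$ and put $u:=e_\lambda f_v$. Since $P_\lambda f_v(x)=P_\lambda f(x+\lambda v)$, we have $\nabla u(x)=A_\lambda(x+\lambda v)-v$. If $\bar x$ is stationary for $f_v$, then $A_\lambda(\bar x+\lambda v)=v$, so $\bar x+\lambda v\notin N$. Hence $\nabla u$ has a symmetric invertible derivative $Q$ at $\bar x$.

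We may assume $\bar x=0$ and $u(0)=f_v(0)=0$. Put
$$u_0(x):=\tfrac12\langle Qx,x\rangle,\qquad r:=u-u_0,\qquad u_t:=u_0+tr\quad(0\le t\le1).$$
The map $\nabla r$ is Lipschitz, $\nabla r(x)=o(\|x\|)$ and $r(x)=o(\|x\|^2)$. So there is $c>0$ such that $\|\nabla u_t(x)\|\ge c\|x\|$ on a small ball, for all $t$. On this ball define $Y_t:=-r\nabla u_t/\|\nabla u_t\|^2$, with $Y_t(0):=0$. This field is jointly continuous and locally Lipschitz away from $0$. Almost everywhere,
$$\|DY_t\|\le\frac{\|\nabla r\|}{\|\nabla u_t\|}+\frac{|r|\Lip(\nabla u_t)}{\|\nabla u_t\|^2}=O(1).$$
Thus $Y_t$ is Lipschitz, uniformly in $t$, and its time-one map $\theta$ is a bi-Lipschitz change of variables at $0$. Since $\partial_tu_t+\langle\nabla u_t,Y_t\rangle=0$, we have $u\circ\theta=u_0$.

Let $T$ be the map of Theorem \ref{thm:global} for $f_v$. Then $T(0)=0$ and $f_v\circ T\circ\theta=u_0$. A linear change of variables puts $u_0$ in the required form.
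\end{proof}

\section{Conclusions}\label{sec5}

A real-valued weakly convex function is its Moreau envelope written in other coordinates. Every property of functions on $\mathbb{R}^n$ that is invariant under homeomorphisms therefore passes from functions with Lipschitz gradient to weakly convex functions.

Under the hypothesis of \cite{Source}, the function is convex in bi-Lipschitz coordinates on a whole neighborhood of the stationary point. This property characterizes the hypothesis once the nearly stationary points are required to stay fixed.

We have not determined the optimal dimension-free distortion in Theorem \ref{thm:convex}. Our construction gives $O(\kappa^2)$, while Example \ref{ex:noC1} requires at least $\kappa/4$. Functions taking the value $+\infty$ near $\bar x$, which are allowed in \cite{Source}, are not covered by our results.

\end{document}
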